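# Input-to-State Safety and Exponential Gain Limits for Repulsion-Based Control of Large-Scale Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the gain needed for robust collision avoidance by short-range repulsion grows with the number $N$ of agents when the interaction ranges are fixed. The agents are identical planar single integrators, the inputs are bounded but otherwise arbitrary, and the horizon is infinite. Consider any finite-range repulsion laws that are locally Lipschitz, strictly decreasing within range, and nonsingular at the collision distances. For every sufficiently large obstacle spacing $D$ and every $N\ge CD$, we construct a layout of at most $N$ obstacles in which inputs of size $C2^{-cN/D}$ times the gain cause a collision. This happens from every initial state in which the agents are out of range of one another and well clear of the obstacles. For the half-spring controller, started with no spring compressed, we prove that a gain of $C^N$ times the input bound is safe in every layout of at most $N$ disjoint obstacles. At any fixed, sufficiently large spacing, its worst-case critical gain is therefore $2^{\Theta(N)}$. A gain $O(N^{3/2})$ suffices once the spacing exceeds a constant multiple of $N$, whereas any polynomial worst-case bound requires a spacing of order at least $N/\log N$.

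## I. Introduction

Short-range repulsion is among the oldest methods of collision avoidance [2]. Its simplest form, the half-spring controller, has been flown on drone swarms [3], [4]. Without persistent inputs, collisions can be excluded by a decreasing energy [5], and a repulsive potential can be converted into a control barrier function [6]. Persistent commands and disturbances keep supplying energy, and their effect is measured by input-to-state safety (ISSf) [7], [8]. For a large swarm, the central question is how this effect scales with the number of agents.

Wang, Liu, and Jiang [1] recently proved a small-gain theorem for ISSf and deduced robust safety of the half-spring controller. Their guarantee requires both the interaction range and the distance between obstacles to grow linearly with $N$. In practice the range is limited by the sensors and the spacing by the environment, so the gain is the natural parameter to tune. This leaves two questions. Can a larger gain replace these geometric conditions, and how large must it be?

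Known scaling limitations concern mainly linear networks on a fixed graph, such as vehicle strings [9] and consensus systems [10], [11]. The system considered here is a first-order gradient system with reciprocal interactions, whose graph changes with the state. For rigid disks without obstacles, Maury and Venel [12] bound contact forces in terms of net forces. To our knowledge, no superpolynomial lower bound on the gain of a repulsion-based controller was known.

The main contribution of this paper is such a bound. Theorem 1 shows that, among suitably placed obstacles with any prescribed spacing, exponentially small inputs defeat every monotone finite-range repulsion law that is nonsingular at the collision distances. The layout tolerates perturbations, and the initial state need not be prepared. The inputs first assemble the agents into a cascade of mechanical jacks and then operate it. Each stage uses $O(D)$ agents and at least doubles the available force. A fixed-point continuation argument synchronizes the stages.

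As an application, we determine the order of the logarithm of the critical gain of the half-spring controller. Theorem 2 shows that, from uncompressed initial states, a finite gain is safe for any fixed margins and any finite layout of disjoint obstacles. With at most $N$ obstacles this gain is singly exponential, which matches Theorem 1. Theorem 3 gives an explicit polynomial gain when the spacing is a sufficiently large multiple of $N$. Thus, at fixed ranges, a linear spacing condition like that of [1] is necessary for a polynomial worst-case gain, up to a logarithmic factor.

Section II collects preliminaries and Section III motivates the problem. Section IV states the main result, which is proved in Section V. Section VI treats the half-spring controller and Section VII concludes. The upper bounds are proved in the appendices.

## II. Preliminaries

### A. Notations

We write $|x|$ for the Euclidean norm, $x\cdot y$ for the inner product, $s_+=\max\{s,0\}$, and $\operatorname{meas}$ for Lebesgue measure on $\mathbb R$. A *layout* is a finite set $\mathcal O\subset\mathbb R^2$ of obstacle positions, and $N_o$ is its cardinality. It is *$D$-spaced* if its points are more than $D$ apart.

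The positive constants $c$ and $C$ may change from line to line. They depend only on the repulsion laws and on the distances $d_a,d_{ma},d_o,d_{mo}$ introduced below.

### B. Two Known Results

**Browder's theorem** [13], [14]. Let $\mathcal X\subset\mathbb R^q$ be nonempty, compact and convex, and let $\Phi:[0,g^*]\times\mathcal X\to\mathcal X$ be continuous. Then $\{(g,X):\Phi(g,X)=X\}$ has a connected subset that meets both $\{g=0\}$ and $\{g=g^*\}$.

A semialgebraic set has *complexity at most* $s\ge2$ if it is a Boolean combination of sign conditions on at most $s$ polynomials of degree at most $s$.

**Projection theorem** [15, Theorem 14.16]. There is an absolute constant $c_0$ with the following property. If a subset of $\mathbb R^q\times\mathbb R^l$, with $q\ge1$ and $l\le3$, has complexity at most $s$, then its projection to $\mathbb R^l$ has complexity at most $s^{c_0q}$.

## III. A Motivational Example

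Consider $N$ agents $\dot p_i=u_i+w_i$ in the plane, with controls $u_i$ and disturbances $w_i$. Given collision distances $d_a,d_o>0$, the safe set is
$$\mathcal D_s=\{p:\ |p_i-p_j|\ge d_a,\ |p_i-o|\ge d_o\ \text{ for all } i\ne j,\ o\in\mathcal O\}.$$
Let $u_i=k_sF_i(p)+v_i^c$, where $k_s>0$ is the gain, $v_i^c$ is a command velocity, and
$$F_i(p)=\sum_{j\ne i}\phi_a(|p_i-p_j|)\frac{p_i-p_j}{|p_i-p_j|}+\sum_{o\in\mathcal O}\phi_o(|p_i-o|)\frac{p_i-o}{|p_i-o|}.\tag{1}$$
We call $F_i$ the *net force* on agent $i$. The half-spring controller uses
$$\phi_a(s)=\lambda(d_{ma}-s)_+,\qquad \phi_o(s)=(d_{mo}-s)_+,\tag{2}$$
with ranges $d_{ma}>d_a$ and $d_{mo}>d_o$, and a weight $\lambda\in(0,1]$.

In [1, Theorem 3], $\mathcal D_s$ is shown to be forward invariant for a parameter choice with $d_{ma}>(N+1)d_a$ and obstacle spacing greater than $2d_o+2(N+1)d_a$. A growing range is unavoidable if all of $\mathcal D_s$ is to be invariant.

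**Example 1.** Place an even number $N$ of agents in a row with gaps $d_a$, far from the obstacles. The forces on each of the two middle agents cancel in pairs, except for one of magnitude $\phi_a(Nd_a/2)$. If $d_{ma}\le Nd_a/2$, this force vanishes too. Arbitrarily small inputs then push the middle agents closer than $d_a$, whatever the gain.

With fixed ranges, we therefore start from the *uncompressed* states
$$\mathcal D_0=\{p:\ |p_i-p_j|\ge d_{ma},\ |p_i-o|\ge d_{mo}\ \text{ for all } i\ne j,\ o\in\mathcal O\}.$$

A row of agents pushed against an obstacle adds up $N$ inputs, which suggests that a gain linear in $N$ should suffice. However, obstacles also serve as fulcrums. A lever trades stroke for force, and a jack avoids the limit on the stroke by repeating it. We show that agents subject only to repulsion can form jacks that drive one another.

## IV. System Description and Main Result

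### A. System Description

With $v_i=v_i^c+w_i$, the closed-loop system is
$$\dot p_i=k_sF_i(p)+v_i,\qquad i=1,\dots,N.\tag{3}$$
An input is *bounded by* $\bar v$ if it is measurable and $|v_i(t)|\le\bar v$ for all $i$ and $t$.

**Assumption 1.** For each $*\in\{a,o\}$ there is a number $\sigma_*$ with $0\le\sigma_*<d_*<d_{m*}$ such that $\phi_*:(\sigma_*,\infty)\to[0,\infty)$ is locally Lipschitz, strictly decreasing on $(\sigma_*,d_{m*}]$, and zero on $[d_{m*},\infty)$.

This covers (2). It also covers Khatib's law [2] when its singularity lies below the collision distance. System (3) is locally Lipschitz on the open set $\mathcal D$ where all distances exceed the corresponding $\sigma_*$. Define
$$\mathcal D_1=\{p\in\mathcal D_0:\ |p_i-o|\ge d_{mo}+d_{ma}\ \text{ for all } i,\ o\in\mathcal O\}.$$

### B. Main Result

**Theorem 1.** Under Assumption 1, there are constants $c,C>0$ such that the following holds for all $D\ge d_{ma}$ and $N\ge CD$. There is a $D$-spaced layout of at most $N$ obstacles such that, for every $k_s>0$ and every $p(0)\in\mathcal D_1$, some input bounded by
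$$C\,k_s\,2^{-cN/D}\tag{4}$$
drives system (3) out of $\mathcal D_s$ in finite time. The same holds for every layout obtained from this one by moving each obstacle by at most $d_{ma}$.

**Remark 1.** For large $k_s/\bar v$, a swarm of $O(D\log(k_s/\bar v))$ agents is enough to defeat the gain $k_s$. Since the obstruction is an actual trajectory, no small-gain argument or barrier certificate can verify safety in these layouts at the input level (4). For a law that is singular exactly at the collision distances, Theorem 1 applies to any slightly larger distances. Every prescribed positive clearance is then lost.

**Remark 2.** The layouts and inputs are worst cases, and the constants are not optimized. The collision may take a very long time; see Remark 3.

## V. Proof of the Main Result

We construct a connected set of configurations that joins $p(0)$ to a collision and on which all net forces are exponentially small. The collision takes place in a straight chain, which is loaded by a fixed number of jacks.

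Rescale lengths so that $d_{ma}=1$, and write $R=d_{mo}$. Fix $\rho_a\in(\sigma_a,d_a)$ and $\rho_o\in(\sigma_o,d_o)$.

### A. Reduction to Near-Equilibria

**Lemma 1.** Let $\mathcal C\subset\mathcal D$ be connected, with $k_s|F_i|<\bar v$ on $\mathcal C$ for all $i$. Then any point of $\mathcal C$ can be steered to any other in finite time by an input bounded by $\bar v$.

*Proof.* The set $\mathcal C$ lies in one component of the open set $\{p\in\mathcal D:k_s\max_i|F_i(p)|<\bar v\}$. Join the two points by a polygonal path in that component. By compactness, the inequality holds with a uniform margin on the path. Traverse the path slowly enough and set $v_i=\dot p_i-k_sF_i(p)$. ∎

### B. A Loaded Chain

Put an obstacle at the origin. Let $q_1<\dots<q_M$ be integers with $\rho_a(q_1-1)\ge R$. The *chain* consists of agents at $(x_i,0)$ for $1\le i\le q_M$, where $x_i=y_1+\dots+y_i$ and
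$$y\in[\rho_o,R]\times[\rho_a,1]^{q_M-1}.\tag{5}$$
The agents $q_1,\dots,q_M$ are called *marked*. Set $T=(1+R/\rho_a)\phi_o(\rho_o)$.

**Lemma 2.** There exist $g^*\in(0,T/M]$ and a continuous path $y(g)$, $0\le g\le g^*$, in the box (5) such that:

1. $y(0)=(R,1,\dots,1)$;
2. some coordinate of $y(g^*)$ equals its lower bound;
3. the chain and the obstacle exert the net force $(g,0)$ on each marked agent, and zero net force on the other agents.

*Proof.* Let $V_*(s)=\int_s^\infty\phi_*$ and
$$W_g(y)=\sum_{i<j}V_a(x_j-x_i)+\sum_iV_o(x_i)+g\sum_{m=1}^Mx_{q_m}.$$
All terms are convex. The terms $V_o(y_1)$ and $V_a(y_i)$, $i\ge2$, make $W_g$ strictly convex on (5). Its minimizer $y(g)$ is therefore unique and continuous in $g\ge0$, and item 1 holds. With $M_i=\#\{m:q_m\ge i\}\ge1$,
$$\frac{\partial W_g}{\partial y_i}=\Big[gM_i-\sum_{j\ge i}\phi_o(x_j)\Big]-\sum_{j<i\le j'}\phi_a(x_{j'}-x_j).\tag{6}$$

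Suppose that $g>0$ and that no coordinate of $y(g)$ is at its lower bound. Then all derivatives (6) are nonpositive. For $i=1$ this gives $\sum_j\phi_o(x_j)\ge gM>0$, so $y_1<R$. Hence that derivative vanishes, and
$$gM=\sum_j\phi_o(x_j)\le T.$$

For $2\le i\le q_1$, the bracket in (6) equals $\sum_{j<i}\phi_o(x_j)>0$. For $i>q_1$ it equals $gM_i>0$, because $x_i>R$. In both cases the last sum in (6) must be positive, so $y_i<1$. Thus $y(g)$ is an interior point and $\nabla W_g=0$, which is item 3.

It follows that a lower bound is attained for every $g>T/M$. Let $g^*$ be the least $g$ at which one is attained. Item 3 extends to $g=0$ and $g=g^*$ by continuity. ∎

### C. Parameters, Bars and Legs

Let $\eta\in(0,1/100]$ be small. Finitely many further smallness conditions appear below, and they depend only on $\rho_a$. All constants in the $O(\cdot)$ terms of this section are absolute.

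For small $f\ge0$, define $r(f)\le1$ and $r_o(f)\le R$ by $\phi_a(r(f))=\phi_o(r_o(f))=f$. Choose $f_0>0$ so that both functions are defined and continuous on $[0,f_0]$, with $r(f_0)\ge1-\eta^2$ and $r_o(f_0)\ge R-\eta^2$. Fix integers
$$M\ge\frac{40T}{\rho_af_0},\qquad H\ge\frac{2}{\eta^2},\qquad \Lambda\ge\frac{24H}{\rho_a}.$$
None of these choices depends on $N$ or $D$.

Let $q_1$ be the least multiple of 16 with $q_1\ge D+100(R+1)/\rho_a$. Put
$$q_m=\Lambda^{m-1}q_1,\qquad \ell_m=Hq_m,\qquad m=1,\dots,M.$$
Lemma 2 applies, and along its path
$$g\le\frac{\rho_af_0}{40},\qquad \frac{\rho_aq_m}{2}\le x_{q_m}\le2q_m\le\eta^2\ell_m,\qquad R+1\le\eta^2\ell_m.\tag{7}$$

Let $\ell$ be one of the $\ell_m$. We use two kinds of *members*, each carrying a *thrust* $f\in[0,f_0]$.

A *bar* with $s$ links consists of $s+1$ collinear agents with gaps $r(f)$. Only consecutive agents interact. The interior agents are in equilibrium, and the two ends are pushed apart with force $f$.

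A *leg* joins an obstacle to an agent and has an *extension* $t\in[-\ell/16,\ell/16]$. It is built as follows.

- Its main agents lie on a ray from the obstacle. The first is at distance $r_o(f)$ and is followed by $15\ell/16$ links.
- Of these links, $\ell/8$ are special. They are pairwise nonadjacent, and at least $\ell/4$ links separate them from either end. The other links have length $r(f)$.
- The $i$th special link has length $(1+\kappa_i)r(f)$, where $\kappa_i=\min\{1,(t+\ell/16-i+1)_+\}$.
- An extra agent, the *knee*, lies on the perpendicular bisector of that link, at distance $\sqrt{1-\kappa_i^2}$ to the left of the ray.

Since $\sum_i\kappa_i=t+\ell/16$, the length of the leg is
$$r_o(f)+(\ell+t)\,r(f).\tag{8}$$
Call the leg *admissible* if $t$ is an integer or $f=0$.

If $t$ is an integer, each knee either lies on the ray with gaps $r(f)$ on both sides, or lies at distance 1 from the ray and interacts with nothing. If $f=0$, a knee has squared distance at least $(1+\kappa_i)^2/4+1-\kappa_i^2\ge1$ from every main agent. In both cases, distinct knees are at least $2r(f)>1$ apart, and only the first agent can interact with the obstacle.

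Consequently, an admissible leg pushes its last agent away from the obstacle with force $f$, and all its other agents are in equilibrium. In particular, an unloaded leg can change its length without creating any force.

### D. The Layout

Let $\omega=\rho_a/4$, and define the orthonormal vectors
$$e_1=(\omega,\sqrt{1-\omega^2}),\qquad e_2=(-\sqrt{1-\omega^2},\omega).$$
Set
$$a_1=\frac{e_1-4e_2}{\sqrt{17}},\qquad a_2=\frac{4e_1-e_2}{\sqrt{17}},\qquad a_3=\frac{-e_1+10e_2}{\sqrt{101}},$$
$$\bar P_j=(4j+4)e_1+(4j-4)e_2,\qquad \bar Q_j=\bar P_j+4e_2.$$

Fix $n\ge1$. For each $m$, we attach an *upper jack* of scale $\ell=\ell_m$ to the marked agent $Q_0=(x_{q_m},0)$. For $j=1,\dots,n$, its $j$th stage has the obstacles
$$O_{j1}=\ell(\bar P_j+a_1),\qquad O_{j2}=\ell(\bar P_j+a_2),\qquad O_{j3}=\ell(\bar Q_j+a_3),\tag{9}$$
and two agents, called *joints*, at
$$P_j=\ell(\bar P_j+\xi_j),\qquad Q_j=\ell(\bar Q_j+\zeta_j).$$
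The stage has five members. The bars $Q_{j-1}P_j$ and $P_jQ_j$ have $4\ell$ links each, except that the first bar $Q_0P_1$ has $8\ell$. The three legs are $O_{j1}P_j$, $O_{j2}P_j$ and $O_{j3}Q_j$.

```
               O_j3
                 :
                Q_j ========== P_(j+1)        e_2
                 ‖                             ^
                 ‖                             |
 Q_(j-1) ====== P_j ···· O_j2                  +--> e_1
                  :
                 O_j1
```
*Fig. 1. Schematic of one stage. Bars are doubled and legs are dotted.*

We also attach a *lower jack* to each marked agent. It is defined in the same way, with $e_1,e_2$ reflected in the horizontal axis, and it has its own variables. Statements about upper jacks apply to lower jacks by reflection.

The layout consists of the origin and the $6Mn$ points (9). If each obstacle is moved by at most 1, we translate the first one back to the origin. From now on, each $O_{jk}$ is therefore allowed to differ from (9) by at most 2.

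The two legs at $P_j$ take turns carrying the load. Define piecewise affine functions $(t_1,t_2,\theta)$ of $\tau\in[0,1]$ by interpolating the following values.

| $\tau$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| $t_1$ | 0 | 1 | 1 | 1 | 1 |
| $t_2$ | 0 | 0 | 0 | 4 | 4 |
| $\theta$ | 0 | 0 | 1 | 1 | 0 |

Extend them continuously to $\mathbb R$ by adding $(1,4,0)$ whenever $\tau$ increases by 1. Then $|t_1-\tau|\le1$, $|t_2-4\tau|\le4$, and
$$t_1\notin\mathbb Z\Rightarrow\theta=0,\qquad t_2\notin\mathbb Z\Rightarrow\theta=1.\tag{10}$$

Stage $j$ has one more variable $z_j\in\mathbb R$. Its three legs have extensions $t_1(\ell z_j)$, $t_2(\ell z_j)$ and $0$, and we put $\theta_j=\theta(\ell z_j)$.

Let $X$ collect the variables $(\xi_j,\zeta_j,z_j)$ of all $2M$ jacks. Let $\mathcal X$ be the compact convex set on which all $|\xi_j|,|\zeta_j|,|z_j|$ are at most $\eta$. On $\mathcal X$, every extension has magnitude at most $4\eta\ell+4\le\ell/16$.

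### E. Exponential Decay of the Thrusts

We now define all thrusts as continuous functions of $(g,X)\in[0,g^*]\times\mathcal X$.

Let $b_j$ be the unit vector from $Q_{j-1}$ to $P_j$, and let $b_j'$ be the one from $P_j$ to $Q_j$. Put $b_{n+1}=e_1$. Let $a_{jk}$ be the unit vector from the joint of the $k$th leg to $O_{jk}$. By (7), the vectors $b_j,b_j',a_{jk}$ are within $O(\eta)$ of $e_1,e_2,a_k$, respectively. For small $\eta$, the first coordinate of $b_1$ thus lies in $[\rho_a/8,\rho_a/3]$.

At each marked agent, define the thrusts $f_1^\pm$ of the upper and lower first bars by
$$f_1^+b_1^++f_1^-b_1^-=(g,0).\tag{11}$$
The second coordinates of $b_1^\pm$ have opposite signs. The solution is therefore unique, and $0\le f_1^\pm\le8g/\rho_a\le f_0/5$.

Within a jack, give the bars of stage $j$ the thrusts $f_j,f_j'$, and give its legs the thrusts $\theta_j\alpha_j$, $(1-\theta_j)\alpha_j$ and $\beta_j$. These are determined recursively by the force balances at $P_j$ and $Q_j$:
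$$f_jb_j=f_j'b_j'+\alpha_j\big(\theta_ja_{j1}+(1-\theta_j)a_{j2}\big),\qquad f_j'b_j'=f_{j+1}b_{j+1}+\beta_ja_{j3}.\tag{12}$$
For the unperturbed directions, these two $2\times2$ systems are nonsingular for all $\theta_j\in[0,1]$. They give
$$\alpha_j=\frac{\sqrt{17}}{4-3\theta_j}f_j,\qquad f_j'=\frac{1+3\theta_j}{4-3\theta_j}f_j,\qquad \beta_j=\frac{\sqrt{101}}{10}f_j',\qquad f_{j+1}=\frac{f_j'}{10}.$$
The coefficients expressing $\alpha_j,f_j',\beta_j$ as multiples of $f_j$ lie in $[1/4,\sqrt{17}]$. The coefficient for $f_{j+1}$ lies in $[1/40,2/5]$. By continuity, for $\eta$ below an absolute constant, the solutions of (12) satisfy
$$0\le\alpha_j,\ f_j',\ \beta_j\le5f_j,\qquad 0\le f_{j+1}\le f_j/2.\tag{13}$$
Hence all thrusts lie in $[0,f_0]$, and they vanish when $g=0$. By (10), all legs are admissible.

### F. Synchronization of the Stages

Each member must have the right length to join its endpoints. For each member, subtract its length from the distance between its endpoints and divide by $\ell$. Collect these residuals in a continuous map $\mathcal R(g,X)$.

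**Lemma 3.** The zero set of $\mathcal R$ in $[0,g^*]\times\mathcal X$ has a connected subset that meets both $\{g=0\}$ and $\{g=g^*\}$.

*Proof.* Expand the distances to first order, and use (7), (8) and $1-\eta^2\le r(f)\le1$. This gives $\mathcal R(g,X)=\mathcal LX+O(\eta^2)$ in each component. Here $\mathcal L$ is the square linear map whose five components at stage $j$ are
$$e_1\cdot(\xi_j-\zeta_{j-1}),\quad e_2\cdot(\zeta_j-\xi_j),\quad -a_1\cdot\xi_j-z_j,\quad -a_2\cdot\xi_j-4z_j,\quad -a_3\cdot\zeta_j,$$
with $\zeta_0=0$.

We bound $\mathcal L^{-1}$ independently of $n$. Suppose that all components of $\mathcal LX$ have magnitude at most 1.

- Since $a_2-4a_1=15e_2/\sqrt{17}$, the third and fourth components give $|e_2\cdot\xi_j|\le\sqrt{17}/3<1.4$.
- The second then gives $|e_2\cdot\zeta_j|\le2.4$, and the fifth gives $|e_1\cdot\zeta_j|\le24+\sqrt{101}<35$.
- These bounds use only stage $j$, so they hold at every stage. The first component now gives $|e_1\cdot\xi_j|\le36$, and the third gives $|z_j|\le|\xi_j|+1$.

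Thus $|\xi_j|,|\zeta_j|,|z_j|\le40$ for all $j$, and in particular $\mathcal L$ is invertible. The map
$$\Phi(g,X)=\mathcal L^{-1}\big(\mathcal LX-\mathcal R(g,X)\big)$$
has all components $O(\eta^2)$. For small $\eta$, it therefore takes values in $\mathcal X$. Its fixed points are the zeros of $\mathcal R$, so Browder's theorem applies. ∎

Each zero of $\mathcal R$ defines a configuration of the chain and the jacks, which depends continuously on $(g,X)$.

### G. Absence of Unintended Interactions

**Lemma 4.** In these configurations, the only interactions are those within the chain and within individual members, including those with their own obstacles.

*Proof.* We consider four cases, with $\eta$ small throughout.

*Members with a common joint $P_j$ or $Q_j$, $j\ge1$.* The unperturbed outgoing directions are $-e_1,e_2,a_1,a_2$ at $P_j$ and $-e_2,e_1,a_3$ at $Q_j$. Their pairwise inner products are at most $a_1\cdot a_2=8/17$. The actual ones are therefore at most $0.48$. Agents on two such rays, at distances $u,u'\ge1-\eta^2$ from the joint, have squared distance at least $1.04uu'>1$. A knee lies at least $\ell/5$ along its leg from the joint, and within 1 of the ray. It is therefore at least $\ell/6-2$ from the agents of the other member.

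*Other pairs in one jack.* Unperturbed members with no common joint are at least $2\ell$ apart. An unperturbed obstacle is at least $15\ell/17$ from every member other than its own leg. The actual agents and obstacles are within $O(\eta\ell)$ of the unperturbed segments and points. By (7), all these pairs are out of range.

*Different upper jacks.* Let $\nu(x)=(e_1-e_2)\cdot x$. Then $\nu(\bar P_j)=8$, $\nu(\bar Q_j)=4$, $|\nu(a_k)|\le\sqrt2$, and $1\le\nu((1,0))\le\sqrt2$. By (7), jack $m$ and its obstacles lie in the strip
$$\rho_aq_m/2\le\nu\le10\ell_m.$$
Since $\rho_aq_{m+1}/2\ge12\ell_m$, different strips are more than $\ell_1$ apart. Since $\rho_aq_1/2\ge50(R+1)$, they are also more than $R+8$ from the origin.

*The chain, and jacks on opposite sides.* Apart from its first bar, an upper jack and its obstacles lie at least $6\ell$ above the axis. On the first bar, the agent next to $Q_0$ has height at least $0.9$, and the later agents have height greater than 1. So upper and lower jacks do not interact, except through the marked agents, and only the agent next to $Q_0$ could interact with the chain. Any other chain agent is at a distance $u\ge\rho_a$ from $Q_0$. The squared distance between these two agents is at least
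$$(1-\eta^2)^2+u^2-\tfrac23\rho_au\ \ge\ (1-\eta^2)^2+\tfrac13\rho_a^2\ >\ 1.\qquad∎$$

The same estimates and $|a_1-a_2|>1$ show that the unperturbed obstacles are more than $\ell_1$ apart. The layout is therefore $D$-spaced, also after perturbation.

By Lemmas 2 and 4 and the balances (11) and (12), every net force vanishes, except at the last joint $Q_n$ of each jack. There it equals $f_{n+1}b_{n+1}$. By (13),
$$\max_i|F_i(p)|<2^{-n}f_0.\tag{14}$$

Each jack uses at most $16n\ell_m$ agents. The total number is thus at most $33Mn\ell_M\le C_1nD$, where $C_1$ is independent of $n$ and $D$. For $N\ge C_1D$, take
$$n=\lfloor N/(C_1D)\rfloor,$$
and place the surplus agents at fixed positions far from everything else. There are $6Mn+1\le N$ obstacles.

Lemma 3 now yields a connected set of configurations satisfying (14). At $g=0$ it contains some $p^0\in\mathcal D_0$. At $g=g^*$ it contains a configuration outside $\mathcal D_s$, by item 2 of Lemma 2.

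### H. Assembly from an Arbitrary Initial State

**Lemma 5.** Every point of $\mathcal D_1$ is joined by a path in $\mathcal D_0$ to a relabeling of $p^0$.

*Proof.* Let $\hat u=(1,1)/\sqrt2$, and call $\hat u\cdot x$ the *level* of $x$. Choose $N$ parking sites at a very high level, with mutual distances at least 3. It suffices to move each of the two configurations to these sites within $\mathcal D_0$. We move the agents one at a time, in order of nonincreasing level.

First we raise the level of the current agent by at least 1. If it is at least $R+1$ from every obstacle, translate it by $\hat u$. Its distances to the unparked agents then increase.

Otherwise the configuration is $p^0$, and the agent is within $R+1$ of some obstacle. By the estimates in Lemma 4, all agents within $R+8$ of that obstacle lie on one line through it, namely that of a leg or of the chain. The vector $e_1$ is within $14.5^\circ$ of the vertical, and each $a_k$ is within $14.1^\circ$ of $\pm e_1$ or $\pm e_2$. For small $\eta$, the line is thus within $30^\circ$ of a coordinate axis, and it makes an angle of at least $15^\circ$ with $\hat u$. Move the agent a distance 5 perpendicular to the line, on the side where the level increases. This motion stays in $\mathcal D_0$ and raises the level by at least $5\sin15^\circ>1$.

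The agent now lies in a closed half-plane that is out of range of all other unparked agents. Within it, the agent must only avoid open disks around the obstacles and the parked agents. These disks have disjoint closures. Follow the segment to a free site, replacing each chord of a disk by a boundary arc inside the half-plane. ∎

Since the agents are identical, we may relabel the connected set of Section V-G accordingly. All forces vanish on $\mathcal D_0$. Hence $p(0)$ and a point outside $\mathcal D_s$ lie in one connected set on which (14) holds. Lemma 1, with
$$\bar v=k_sf_02^{-n}\le2k_sf_0\,2^{-N/(C_1D)},$$
completes the proof of Theorem 1. ∎

## VI. An Application to the Half-Spring Controller

### A. Safety Verification with Fixed Ranges

For the laws (2), system (3) reads $\dot p=-k_s\nabla E(p)+v$, where
$$E(p)=\frac\lambda2\sum_{i<j}(d_{ma}-|p_i-p_j|)_+^2+\frac12\sum_{i,o}(d_{mo}-|p_i-o|)_+^2.$$
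Put
$$E_*=\tfrac12\min\{\lambda(d_{ma}-d_a)^2,(d_{mo}-d_o)^2\},\qquad L=d_{mo}+Nd_{ma}.$$
Then $E(p)\le E_*$ implies $p\in\mathcal D_s$. The forces are bounded on $\mathcal D_s$, so a solution that stays there exists for all time.

The safety indicator function $h$ of [1] is the minimum of all $|p_i-p_j|-d_{ma}$ and $|p_i-o|-d_{mo}$. It satisfies $h\ge-\sqrt{2E/\lambda}$.

**Theorem 2.** There is a constant $C$ such that the following holds for the laws (2) and every $2d_o$-spaced layout. Let
$$B=C^N\binom{N+N_o}{N}.$$
If the input is bounded by $\bar v$ and $E(p(0))+B\bar v/k_s<E_*$, then for all $t\ge0$,
$$E(p(t))\le E(p(0))+B\bar v/k_s\qquad\text{and}\qquad p(t)\in\mathcal D_s.$$

**Theorem 3.** Consider the laws (2) and a $(2d_{mo}+Nd_{ma})$-spaced layout, and let $\mu=\lambda\min\{d_a,d_o\}/(NL)$. Suppose that the input is bounded by $\bar v$, that $E(p(0))<E_*$, and that
$$k_s>\bar v\sqrt{\frac{N}{2\mu E_*}}.\tag{15}$$
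Then, for all $t\ge0$, $p(t)\in\mathcal D_s$ and the following ISSf estimate holds:
$$h(p(t))\ge\min\left\{-2\sqrt{\frac{E(p(0))}{\lambda}}\,e^{-k_s\mu t/2},\ -\sqrt{\frac{2N}{\lambda\mu}}\,\frac{\bar v}{k_s}\right\}.$$

Theorems 2 and 3 are proved in Appendices B and C.

### B. The Critical Gain

Let $k^*(N,\mathcal O)$ be the infimum of the gains for which every solution from $\mathcal D_0$, with input bounded by 1, stays in $\mathcal D_s$. By rescaling time, safety from $\mathcal D_0$ under the input bound $\bar v$ holds for $k_s>k^*\bar v$ and fails for $k_s<k^*\bar v$. Let $K(N,D)$ be the supremum of $k^*(N,\mathcal O)$ over all $D$-spaced layouts of at most $N$ obstacles.

**Corollary 1.** Fix the laws (2), and let $D\ge\max\{2d_o,d_{ma}\}$.

1. If $N\ge CD$, then $c\,2^{cN/D}\le K(N,D)\le C^N$. In particular, $K(N,D)=2^{\Theta(N)}$ for fixed $D$.
2. If $D\ge2d_{mo}+Nd_{ma}$ and $N\ge C$, then $cN\le K(N,D)\le CN^{3/2}$.
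3. If $D=D_N$ and $K(N,D_N)$ is bounded by a polynomial in $N$, then $D_N=\Omega(N/\log N)$.

*Proof.* Item 1 follows from Theorems 1 and 2, since $\binom{N+N_o}{N}\le4^N$. Item 3 follows from item 1. The upper bound in item 2 is (15).

For the lower bound in item 2, use one obstacle and a chain of $N$ agents. Mark every agent from the first index allowed in Section V-B onward, so that $M\ge N-C$. Along the path of Lemma 2, all net forces are at most $T/M$. Lemma 1 then gives $k^*\ge cN$. ∎

**Remark 3.** For every layout, $\dot E\le-k_s|\nabla E|^2+\sqrt N\bar v|\nabla E|\le N\bar v^2/(4k_s)$. A solution from $\mathcal D_0$ is therefore safe up to time $4k_sE_*/(N\bar v^2)$. A polynomial gain protects any polynomial horizon, so trials of limited duration need not reveal the failure in Theorem 1.

## VII. Conclusion

With fixed ranges, monotone repulsion that is nonsingular at the collision distances can tolerate only exponentially small inputs in worst-case planar layouts of fixed spacing. For the half-spring controller, started uncompressed among at most $N$ such obstacles, the critical gain is $2^{\Theta(N)}$. The spacing at which a polynomial gain becomes possible lies between the orders $N/\log N$ and $N$.

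Three questions are left open: whether the logarithm can be removed, which exponent between $1$ and $3/2$ is correct for sparse layouts, and what happens under random inputs.

## Appendix A. Near-Critical Values of the Energy

The next lemma is a quantitative Sard estimate in the spirit of Yomdin [16]. Singly exponential dependence on the dimension is known for polynomial maps [17, Theorem G]. Since $E$ is only piecewise algebraic, we give a proof, which adapts their use of semialgebraic selections.

**Lemma 6.** For a $2d_o$-spaced layout and any $\epsilon\ge0$,
$$\operatorname{meas}\{E(p):p\in\mathcal D_s,\ |\nabla E(p)|\le\epsilon\}\le C^N\binom{N+N_o}{N}\epsilon.$$

*Proof.* The *contact graph* of $p$ has an edge for each agent–agent or agent–obstacle pair that is strictly within range. A *cluster* is a component of its restriction to the agents.

*Step 1: Counting graphs.* Tile the plane by half-open squares of side $d_a/2$. For $p\in\mathcal D_s$, each cell contains at most one agent. There is a constant $\Delta$ that bounds the number of cells within $d_{ma}$ of a cell, the number of cells within $d_{mo}$ of an obstacle, and the number of obstacles within $d_{mo}$ of a cell.

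Assign to each cluster the least index of an obstacle it touches, or 0 if it touches none. Order the clusters by this index. Up to relabeling of the agents, the graph is determined by the following data.

- The cluster sizes, with at most $2^N$ choices.
- The nondecreasing sequence of indices, with at most $\binom{N+N_o}{N}$ choices.
- For each cluster, the cell-to-cell steps of a walk that traverses a spanning tree twice. If the index is nonzero, the walk starts at an agent touching that obstacle, and we record the starting cell. There are at most $\Delta^{2N}$ choices in total.
- For each agent, the nearby cells and obstacles to which it has an edge, with at most $4^{\Delta N}$ choices in total.

So there are at most $C^N\binom{N+N_o}{N}$ graphs up to relabeling, each with at most $2\Delta N$ edges.

*Step 2: Reduction to one graph.* Fix such a graph $G$. For an edge $e$, let $r_e(p)$ be its length, $d_e$ its collision distance, $R_e$ its range, and $\lambda_e\in\{\lambda,1\}$ its weight. Put $E_G=\frac12\sum_{e\in G}\lambda_e(R_e-r_e)^2$.

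In each cluster that touches no obstacle, pin one agent at the origin. Let $Z$ be the set of pinned configurations with $d_e\le r_e\le R_e$ for all $e\in G$ and $|\nabla E_G|\le\epsilon$. No condition is imposed on non-edges. The set $Z$ is compact, and each coordinate on $Z$ ranges in an interval of length $2L$.

If $p\in\mathcal D_s$ has contact graph $G$, then $E$ and $E_G$ have the same value and gradient at $p$. Translating a cluster that touches no obstacle changes neither $E_G$ nor $\nabla E_G$. It therefore suffices to show that $Y=E_G(Z)$ has measure at most $C^N\epsilon$.

*Step 3: A selection.* For $y\in Y$, let $Z_y=Z\cap\{E_G=y\}$. The function $u\mapsto\min_{p\in Z_y}u\cdot p$ is concave, and the minimizer is unique wherever this function is differentiable. By Fubini's theorem, there is a vector $u$ for which the minimizer $\gamma(y)$ is unique for almost every $y\in Y$.

By semialgebraicity, $\gamma$ is then defined and $C^1$ outside a finite set. Differentiating $E_G(\gamma(y))=y$ gives $1\le\epsilon|\gamma'(y)|$. Hence
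$$\operatorname{meas}Y\le\epsilon\sum_{k=1}^{2N}\int_Y|\gamma_k'(y)|\,dy.\tag{16}$$

*Step 4: Variation of the selection.* Let $p^{(k)}$ be the $k$th scalar coordinate, and define
$$S_k=\{(E_G(p),\,u\cdot p,\,p^{(k)}):p\in Z\}\subset\mathbb R^3.$$
Introduce $r_e$ and $(R_e-r_e)/r_e$ as new variables, and one squared slack variable for each inequality. All defining conditions become equations of degree at most 4 in at most $CN$ variables. Summing their squares shows that $S_k$ is a projection of the zero set of one polynomial of degree at most 8. By the projection theorem, it has complexity at most $C^N$.

Two further projections, each in bounded dimension, show that
$$\Gamma_k=\{(y,x):\ \exists z\ [(y,z,x)\in S_k\text{ and no }(y,z',x')\in S_k\text{ has }z'<z]\}$$
also has complexity at most $C^N$.

Outside finitely many vertical lines, $\Gamma_k$ is the graph of $\gamma_k$, so it has empty interior. It therefore lies in the zero set of the product $\Pi$ of its nonzero defining polynomials, and $\deg\Pi\le C^N$. For all but finitely many $x$, the polynomial $\Pi(\cdot,x)$ is nonzero. For these $x$, the function $\gamma_k$ takes the value $x$ at most $\deg\Pi$ times.

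The one-dimensional area formula gives $\int_Y|\gamma_k'|\le2L\deg\Pi$. Substituting this into (16) proves the lemma. ∎

## Appendix B. Proof of Theorem 2

Let $\epsilon=\sqrt N\bar v/k_s$. After enlarging $C$, the set in Lemma 6 has measure at most $B\bar v/k_s$. Take any $y'$ with
$$E(p(0))+B\bar v/k_s<y'<E_*.$$
Some $y\in(E(p(0)),y')$ lies outside that set. Since $\{E=y\}\subset\mathcal D_s$, we have $|\nabla E|>\epsilon$ on $\{E=y\}$.

Suppose that $E(p(t))$ first reaches $y$ at time $t_1$. For almost all $t$ near $t_1$,
$$\dot E\le-k_s|\nabla E|\,(|\nabla E|-\epsilon)<0.$$
This contradicts $E<y$ before $t_1$. Hence $E(p(t))<y'$ on the whole interval of existence, and the solution is safe and global. Letting $y'$ decrease to $E(p(0))+B\bar v/k_s$ gives the estimate. ∎

## Appendix C. Proof of Theorem 3

Let $p\in\mathcal D_s$. By the spacing condition, each cluster touches at most one obstacle. Fix a cluster. Let $f_e=\lambda_e(R_e-r_e)$ be the forces on its edges, including those to the obstacle, and let $A=\sum_i|F_i|$, summed over its agents.

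Given an edge $e$, cut it by a perpendicular line that contains no agent or obstacle. Choose a side that does not contain the touched obstacle, and let $\hat n$ be the unit normal pointing into that side. Sum $F_i\cdot\hat n$ over the agents of the cluster on that side. Edges inside it cancel, crossing edges contribute nonnegatively, and $e$ contributes $f_e$. Thus $f_e\le A$.

Next, let $o$ be the touched obstacle, or the position of an agent of the cluster if there is none. The classical virial identity gives
$$\sum_ef_er_e=\sum_iF_i\cdot(p_i-o)\le LA.$$
Combining the two bounds,
$$\sum_e\frac{f_e^2}{\lambda_e}\le\frac{LA^2}{\lambda\min\{d_a,d_o\}}\le\frac1\mu\sum_i|F_i|^2.$$
Summing over the clusters yields $|\nabla E|^2\ge2\mu E$ on $\mathcal D_s$.

As long as $E<E_*$, it follows that
$$\dot E\le-\frac{k_s}2|\nabla E|^2+\frac{N\bar v^2}{2k_s}\le-k_s\mu E+\frac{N\bar v^2}{2k_s},$$
and therefore
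$$E(p(t))\le e^{-k_s\mu t}E(p(0))+(1-e^{-k_s\mu t})\frac{N\bar v^2}{2\mu k_s^2}.$$
By (15), the right-hand side is a convex combination of two numbers below $E_*$. So the bound holds for all $t\ge0$, and the solution is safe. The ISSf estimate follows by bounding the sum by twice its larger term and using $h\ge-\sqrt{2E/\lambda}$. ∎
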